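# Hardness of Approximation for Fair Orientations of Chores in Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study orientations of multigraphs whose vertices are agents and whose edges are chores with additive costs. Hsu and King (2025) showed that the existence of EF1 and EFX₀ orientations is decidable in polynomial time without parallel edges, and NP-complete with them. Their reductions leave open whether the algorithms extend to multigraphs with a small loss in fairness. For EF1, we show that even a large loss does not suffice. For a constant $\gamma>0$, it is NP-hard to distinguish $n$-agent multigraphs that have an EF1 orientation from those that have no $(\log n)^\gamma$-approximate EF1 orientation. This holds without self-loops and with at most two edges between any two agents. With three edges per pair, it holds even if each agent may also disregard $n^{1-\varepsilon}$ chores, for any fixed $\varepsilon>0$, and this exponent is optimal. EFX₀ behaves differently. When an EFX₀ orientation exists, a $(3+\varepsilon)$-approximate one can be found in polynomial time, while every factor below 2 is NP-hard.

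## 1 Introduction

Suppose that a set of chores must be divided among agents, and that each chore can be done by only two of them. Following Christodoulou et al. [6], we draw the agents as vertices and the chores as edges. An edge costs nothing to an agent who is not one of its endpoints. An *orientation* gives each edge to one of its endpoints.

An orientation is EF1 if each agent stops envying the others after disregarding its costliest chore. It is EFX₀ if disregarding any one of its chores suffices, even a chore of cost zero. Neither kind of orientation needs to exist.

For graphs without parallel edges, Hsu and King [11] gave a linear-time algorithm for EF1 and a quadratic-time algorithm, based on 2SAT, for EFX₀. They also showed that both problems are NP-complete on multigraphs. These reductions start from PARTITION and use two or three agents, so the difficulty lies in balancing large numbers exactly. Indeed, for a fixed number of agents, the EF1 problem becomes easy once a factor $1+\varepsilon$ of envy is tolerated (Section 5.2).

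One might therefore hope to extend their algorithms to all multigraphs at a modest price. We could tolerate envy by a factor $\alpha$, let each agent disregard $k$ chores, or do both. The resulting criteria are called $\alpha$-EF$k$ and $\alpha$-EFX₀. We ask how large the price must be when an exactly fair orientation is known to exist.

### 1.1 Our Contribution

Throughout, costs are additive, $n$ is the number of agents, and $\varepsilon\in(0,1)$ is any fixed constant. The *multiplicity* of a multigraph is the largest number of edges joining two agents. There is an absolute constant $\gamma>0$ for which the following hold.

1. Given a loopless multigraph of multiplicity two that has an EF1 orientation, it is NP-hard to find a $(\log n)^\gamma$-EF1 orientation (Theorem 6).
2. At multiplicity three, it is NP-hard even to find a $(\log n)^\gamma$-EF$k$ orientation with $k=\lfloor n^{1-\varepsilon}\rfloor$ (Theorem 6).
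3. Given a loopless multigraph of multiplicity three that has an EFX₀ orientation, it is NP-hard to find an $\alpha$-EFX₀ orientation for any $\alpha<2$ (Theorem 8).
4. In any multigraph, we can find in polynomial time a $3n$-EF1 orientation if an EF1 orientation exists (Theorem 10), and a $(3+\varepsilon)$-EFX₀ orientation if an EFX₀ orientation exists (Theorem 12).

If $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, the factor ruled out in items 1 and 2 increases to $\Omega(\log n/\log\log n)$.

Assuming P ≠ NP, the EF1 lower bounds are sharp in three respects. The multiplicity in item 1 cannot be reduced, by [11]. The exponent in item 2 cannot exceed 1, because every orientation of such a multigraph is EF$(3n)$. Finally, by item 4, the promise of an EF1 orientation cannot be strengthened to that of an EFX₀ orientation. Thus EF1, the simpler of the two problems on graphs, is the one that has no constant-factor approximation on multigraphs.

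### 1.2 Related Work

The closest work is that of Hsu and King [11]. Sun, Wang and Li [16] also characterize the simple graphs of chores that have EF1 orientations, and prove NP-completeness for multigraphs. The revised version of Li et al. [13] gives another polynomial-time algorithm for EFX₀ on graphs. These results concern exact fairness, and we know of no earlier inapproximability bound for the two problems above. We borrow the use of edge subdivision and of 2SAT from [11].

For goods, EF1 orientations always exist [7], while deciding whether an EFX orientation exists is NP-complete [6]. The latter remains true for envy-freeness up to any $k$ goods [8]. For additive chores without the orientation requirement, 2-EFX allocations always exist [9].

Our lower bounds pass through a promise satisfiability problem whose solutions decode to short lists of labels. This approach follows Austrin, Guruswami and Håstad [4]; see also Barto and Kozik [5]. Our agents choose between one large chore and many small ones, much like the machines in the integrality gap example of Verschae and Wiese [17]. Our algorithms use the rounding of Hochbaum et al. [10] and the standard trimming of dynamic programs [12, 18].

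### 1.3 Organization

Section 2 gives the definitions and the known results that we use. Sections 3 and 4 prove the lower bounds for EF1 and EFX₀. Section 5 presents the algorithms, and Section 6 lists the remaining gaps.

## 2 Preliminaries

### 2.1 The Approximate Orientation Problem

An instance is a multigraph $G$ on $n\ge2$ agents, possibly with self-loops. Each agent $i$ has a nonnegative rational cost $c_i(e)$ for each edge $e$, with $c_i(e)=0$ unless $e$ is incident to $i$. For a set $X$ of edges, $c_i(X)=\sum_{e\in X}c_i(e)$. In an orientation $\pi$, agent $i$ *holds* the bundle $\pi_i$.

**Definition 1.** Let $\alpha\ge1$ and $k\ge 1$. An orientation $\pi$ is

- *$\alpha$-EF$k$* if for all $i\ne j$ there is $R\subseteq\pi_i$ with $|R|\le k$ and $c_i(\pi_i\setminus R)\le\alpha\,c_i(\pi_j)$;
- *$\alpha$-EFX₀* if $c_i(\pi_i\setminus\{e\})\le\alpha\,c_i(\pi_j)$ for all $i\neq j$ and all $e\in\pi_i$;
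- *envy-free* if $c_i(\pi_i)\le c_i(\pi_j)$ for all $i\ne j$.

We omit $\alpha$ when it equals 1.

Let $E_{ij}$ be the set of edges joining $i$ and $j$, so that $E_{ii}$ is the set of loops at $i$. For $i\ne j$, every orientation satisfies
$$c_i(\pi_j)=c_i(E_{ij}\setminus\pi_i).\tag{1}$$

### 2.2 Related Decision Problems

**Definition 2 (LABEL-COVER).** An instance consists of a bipartite multigraph, an alphabet $[M]=\{1,\dots,M\}$, and a relation $R_e\subseteq[M]^2$ for each edge $e$. A labelling $\ell$ of the vertices satisfies $e=(u,v)$ if $(\ell(u),\ell(v))\in R_e$. The *value* is the largest fraction of edges satisfied by a labelling.

Adding labels that occur in no relation does not change the value, so we may always enlarge $M$.

**Proposition 1.** *Let $\delta=\delta(N)\in(0,1/2]$ be efficiently computable. A 3SAT formula of size $N$ can be mapped to a LABEL-COVER instance of value 1 if the formula is satisfiable, and of value at most $\delta$ otherwise, with either of the following guarantees.*

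1. *(Moshkovitz and Raz [14].) $M\le\exp(\delta^{-b})$ for an absolute constant $b\ge1$, and the running time is polynomial in $N$ and $\exp(\delta^{-b})$.*
2. *(The PCP theorem [1, 2] with parallel repetition [15].) $M\le\delta^{-O(1)}$, and the running time is $N^{O(\log(1/\delta))}$.*

All our reductions use the following intermediate problem.

**Definition 3 (gate systems).** A *gate system of order $d$* consists of Boolean variables, *conflicts* $\{p,q\}$, and *gates* $(p;q_0,\dots,q_d)$. Here $p$, $q$ and the $q_t$ are literals. In a gate, $p$ is the *head* and the $q_t$ are the *tails*.

An assignment under which no conflict has two true literals is

- *strong* if each gate with a true head has at most one true tail;
- *weak* if each gate with a true head has at least one false tail.

The *links* of the system are the pairs $\{x,\bar x\}$ for its variables $x$, the conflicts, and the head–tail pairs of its gates. The system is *simple* if its links are distinct two-element sets and each literal is the head of at most one gate.

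Our algorithms use 2SAT with side constraints. Identify literals with their values in $\{0,1\}$. A *packing inequality* has the form $w_0+\sum_p w_p\,p\le K$, where $p$ ranges over literals and all coefficients, including $w_0$, are nonnegative. The following argument is that of [10].

**Proposition 2.** *Suppose that some assignment satisfies both a 2SAT formula $\phi$ and a list of packing inequalities. Then we can find in polynomial time an assignment that satisfies $\phi$ and satisfies each inequality with $K$ replaced by $2K$.*

*Proof.* Find a satisfying assignment $f$ of $\phi$ [3]. By linear programming, find values in $[0,1]$, with $\bar x=1-x$, that satisfy the inequalities and give each clause a total of at least 1. Make literals of value above $1/2$ true and literals of value below $1/2$ false. Use $f$ for the rest.

Each clause either contains a literal above $1/2$ or consists of literals equal to $1/2$. It is satisfied in both cases. The value of each literal at most doubles. ∎

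## 3 EF1 Orientations of Multigraphs

We first reduce LABEL-COVER to gate systems. We then turn a gate system into a multigraph of multiplicity three, and finally into one of multiplicity two.

### 3.1 From LABEL-COVER to Gate Systems

The gates will scan the alphabet while maintaining a list of $d$ candidate labels. Each step adds the next label and then eliminates one of the $d+1$ candidates.

Let $\Psi$ be a LABEL-COVER instance and let $2\le d<M$. Define
$$\mathcal Z=\bigl\{\,S\cup\{t+1,\dots,M\}\;:\;d\le t\le M,\ S\subseteq[t],\ |S|=d\,\bigr\}.$$
This family has at most $M^{d+1}$ members. It contains $[M]$ and every $d$-element subset of $[M]$. If $Z\in\mathcal Z$ has more than $d$ elements, then deleting any of its $d+1$ smallest elements gives another member of $\mathcal Z$.

The system $\Gamma$ has a variable $x_{u,Z}$ for each vertex $u$ of $\Psi$ and each $Z\in\mathcal Z$, and one more variable $y$. It has three types of constraints.

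- **Type 1.** For each $u$, the conflicts $\{\bar x_{u,[M]},y\}$ and $\{\bar x_{u,[M]},\bar y\}$.
- **Type 2.** For each $u$ and each $Z\in\mathcal Z$ with $|Z|>d$, the gate
$$(x_{u,Z};\ \bar x_{u,Z\setminus\{z_0\}},\dots,\bar x_{u,Z\setminus\{z_d\}}),$$
where $z_0,\dots,z_d$ are the $d+1$ smallest elements of $Z$.
- **Type 3.** For $d$-element sets $Z$ and $Z'$, the conflict $\{x_{u,Z},x_{v,Z'}\}$ whenever some edge $e=(u,v)$ has $R_e\cap(Z\times Z')=\emptyset$.

**Lemma 3.** *The following statements hold.*

1. *$\Gamma$ is a simple gate system of order $d$, constructible in time polynomial in $|\Psi|$ and $M^d$.*
2. *If $\Psi$ has value 1, then $\Gamma$ has a strong assignment.*
3. *If $\Gamma$ has a weak assignment, then $\Psi$ has value at least $1/d^2$.*

*Proof.* (1): A type 1 link joins a literal of $y$ to a literal of an $x$-variable. A type 2 link joins a positive and a negative literal of different $x$-variables, and it determines its gate and its tail. A type 3 link joins two positive literals of different $x$-variables. Hence the links are distinct. Each literal heads at most one gate, and the time bound follows from $|\mathcal Z|\le M^{d+1}$.

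(2): Let $\ell$ satisfy every edge. Make $x_{u,Z}$ true exactly when $\ell(u)\in Z$, and set $y$ arbitrarily. No conflict has two true literals. If $\ell(u)\in Z$, then at most one of the sets $Z\setminus\{z_t\}$ misses $\ell(u)$. So the assignment is strong.

(3): The type 1 conflicts force each $x_{u,[M]}$ to be true. If $x_{u,Z}$ is true and $|Z|>d$, then its gate forces some $x_{u,Z\setminus\{z_t\}}$ to be true. Repeating this gives a $d$-element set $Z_u$ such that $x_{u,Z_u}$ is true.

By the type 3 conflicts, $R_e$ meets $Z_u\times Z_v$ for every edge $e=(u,v)$. Choose the label of each $u$ independently and uniformly from $Z_u$. Each edge is then satisfied with probability at least $1/d^2$. ∎

### 3.2 Multiplicity Three

The construction exploits a side effect of disregarding a chore. An agent who holds a very costly edge may ignore it in its own bundle. By (1), however, that edge is also missing from a neighbour's bundle. The neighbour then looks well off, and the agent can accept very little else.

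Let $\Gamma$ be a simple gate system of order $d$ with $\nu$ literals, and let $k\ge1$. Put
$$s=4k-3,\qquad n=\nu s,\qquad B=ds,\qquad W=nB.$$
The multigraph $G_k$ has $s$ agents $p^1,\dots,p^s$ for each literal $p$. We call $p^r$ and $\bar p^{\,r}$ *twins*. There are four types of edges.

- **Switch edges.** Each pair of twins is joined by an edge of cost $W$ to both.
- **Conflict edges.** For each conflict $\{p,q\}$, each agent of $p$ is joined to each agent of $q$ by an edge of cost $B$ to both.
- **Gate edges.** For each head–tail pair $(p,q)$, each agent of $p$ is joined to each agent of $q$. The edge costs 1 to the agent of $p$ and $B$ to the agent of $q$.
- **Gifts.** For each ordered pair $(v,w)$ of distinct agents, an edge $g_{vw}$ joins $v$ and $w$. It costs 0 to its *recipient* $w$. It costs $s$ to $v$ if $w$ is the twin of $v$, and $W$ otherwise.

Since $\Gamma$ is simple, any two agents are joined by two gifts and at most one other edge. Thus $G_k$ is loopless and has multiplicity three.

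**Lemma 4.** *The following statements hold.*

1. *If $\Gamma$ has a strong assignment, then $G_k$ has an EF1 orientation.*
2. *If $G_k$ has an $\alpha$-EF$k$ orientation with $\alpha\le d/4$, then $\Gamma$ has a weak assignment.*

*Proof.* (1): Call an agent true or false according to its literal. Give each gift to its recipient, each switch edge to its true endpoint, and each conflict edge to a false endpoint. Give a gate edge to its tail endpoint if that endpoint is false, and to its head endpoint otherwise.

A false agent $v$ holds fewer than $n$ edges of positive cost, each of cost at most $B$. So $c_v(\pi_v)\le W$. Its twin holds their switch edge, and every other agent $w$ holds $g_{vw}$. Hence every other bundle costs $v$ at least $W$, and $v$ envies nobody.

Now let $v$ be true. Apart from its switch edge, its only edges of positive cost are gate edges from $v$, as head, to true tails. Its literal heads at most one gate, and that gate has at most one true tail. So these edges cost at most $s$ in total. Because of the gifts, every other bundle costs $v$ at least $s$. Disregarding the switch edge therefore removes all envy of $v$.

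(2): Call an agent *active* if it holds its switch edge. By (1), an active agent $v$ assigns cost at most $s$ to its twin's bundle. So deleting at most $k$ edges from $\pi_v$ leaves a cost of at most
$$\alpha s\le ds/4<\min\{B,\,dk\}.$$
The deleted edges must include the switch edge and every edge of cost $B$. Consequently,
$$v\text{ holds at most }k-1\text{ edges of cost }B\text{ and fewer than }(d+1)k\text{ edges of cost }1.\tag{2}$$

Put $h=2k-1$, so that $s=2h-1$. Each variable has $s$ switch edges, so exactly one of its two literals has at least $h$ active agents. Make that literal true, and select $h$ of its active agents.

Suppose that both literals of a conflict are true. There are $h^2$ conflict edges between their selected agents. By (2), these agents hold at most $2h(k-1)<h^2$ of them, a contradiction.

Suppose that the head and all tails of a gate are true. There are $(d+1)h^2$ edges of this gate between the selected head agents and the selected tail agents. By (2), the tail agents hold at most $(d+1)h(k-1)$ of them. The $h$ head agents therefore hold at least
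$$(d+1)h(h-k+1)=(d+1)hk$$
of them. Some active agent then holds at least $(d+1)k$ edges of cost 1, contradicting (2). Hence the assignment is weak. ∎

### 3.3 Multiplicity Two

For $k=1$, subdivision removes the third parallel edge. Start from $G_1$. It has one agent per literal, with $s=1$, $B=d$ and $W=\nu d$. Construct $G'$ in two steps.

1. Delete the gifts. Replace each remaining edge $vw$ by two *halves* $vz$ and $zw$, where $z$ is a new agent called a *relay*. The agents $v$ and $w$ keep their old costs on their respective halves. Both halves cost 1 to $z$.
2. For each literal agent $v$ and each other agent $w$, relays included, add a gift $g_{vw}$ of cost 0 to its recipient $w$. It costs 1 to $v$ if $w$ is the relay on the switch edge of $v$, and $W$ otherwise.

Two literal agents are joined by two gifts. A literal agent and a relay are joined by one gift and at most one half. No edge joins two relays. Thus $G'$ is loopless and has multiplicity two.

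**Lemma 5.** *The following statements hold.*

1. *If $\Gamma$ has a strong assignment, then $G'$ has an EF1 orientation.*
2. *If $G'$ has an $\alpha$-EF1 orientation with $\alpha<d$, then $\Gamma$ has a weak assignment.*

*Proof.* (1): Take the orientation of $G_1$ from the proof of Lemma 4(1). For each subdivided edge, its former holder takes its own half and the relay takes the other half. Gifts go to their recipients.

Each relay holds one edge of positive cost, so it satisfies EF1. A false literal agent has cost at most $W$. Its switch half is held by the relay on that edge, so every other bundle costs it at least $W$. A true literal agent has cost at most 1 after disregarding its switch half, and every other bundle costs it at least 1.

(2): A relay holding both its halves would assign cost 0 to every other bundle, while retaining positive cost after any one deletion. So on each subdivided edge, at least one of the two literal agents holds its own half.

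In particular, each variable has a literal whose agent holds its switch half. Make one such literal true. Its agent assigns cost at most 1 to the bundle of the relay on that switch edge. Since $\alpha<d\le W$, it must disregard the switch half, and its remaining edges cost less than $d=B$ in total. So a true agent holds no half of cost $B$.

It follows that no conflict has two true literals. If the head and all tails of a gate were true, the head would hold $d+1$ halves of cost 1, which is also impossible. ∎

### 3.4 The Lower Bound

In the following theorem, we consider only $n$ large enough that $\alpha\ge1$.

**Theorem 6.** *There is a constant $\gamma>0$ such that, for every fixed $\varepsilon\in(0,1)$ and for $\alpha=(\log n)^\gamma$, the following problems are NP-hard.*

1. *Distinguish multigraphs of multiplicity two that have an EF1 orientation from those that have no $\alpha$-EF1 orientation.*
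2. *Distinguish multigraphs of multiplicity three that have an EF1 orientation from those that have no $\alpha$-EF$k$ orientation for $k=\lfloor n^{1-\varepsilon}\rfloor$.*

*Moreover, there is $\eta=\eta(\varepsilon)>0$ such that, for $\alpha=\eta\log n/\log\log n$, neither problem has a polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. All these statements hold for loopless multigraphs with additive integer costs bounded by a polynomial in $n$.*

*Proof.* Take a 3SAT formula of sufficiently large size $N$, and an integer $d\ge4$ to be chosen below. Apply Proposition 1 with $\delta=1/(2d^2)$, enlarging the alphabet if necessary so that $M>d$. Lemma 3 gives a system $\Gamma$ with $\nu\ge d$ literals. It has a strong assignment if the formula is satisfiable, and no weak assignment otherwise.

For the first problem, output $G'$. For the second, output $G_{k_0}$ with $k_0=(4\nu)^{\lceil1/\varepsilon\rceil}$. In the latter case
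$$n<4\nu k_0\le k_0^{1+\varepsilon},$$
so $k_0\ge n^{1-\varepsilon}$. Both outputs have size polynomial in $\nu$, and their costs are integers bounded by a polynomial in $n$. By Lemmas 4 and 5, both reductions are correct whenever $\alpha\le d/4$.

For NP-hardness, use Proposition 1(1) with $d=\lfloor(\log N)^{1/(2b+1)}\rfloor$. Then
$$M^d\le\exp(2^bd^{2b+1})\le N^{O(1)}.$$
So the reduction takes polynomial time, and $\log n=O_\varepsilon(\log N)$. With $\gamma=1/(2b+2)$, we have $(\log n)^\gamma\le d/4$ for all sufficiently large $N$.

For the larger factor, use Proposition 1(2) with $d=\lceil\log N\rceil$. Both $|\Psi|$ and $M^d=d^{O(d)}$ are at most $N^{O(\log\log N)}$. The same bound holds for $n$ and for the running time. Hence $\log n/\log\log n=O_\varepsilon(\log N)$, and $\alpha\le d/4$ for a sufficiently small $\eta$. A polynomial-time algorithm for either problem would then decide 3SAT in time $N^{O(\log\log N)}$. ∎

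Whether a given orientation is $\alpha$-EF$k$ is easy to check, so the corresponding search problems are hard as well.

## 4 EFX₀ Orientations of Multigraphs

The orientations of Section 3 are far from EFX₀, because a true agent must disregard one particular edge. We now give a construction in which a strong assignment yields an envy-free orientation. The resulting gap is a constant.

Let $\Gamma$ be a simple gate system of order 2 with at least four variables. First build a simple graph, the *skeleton*.

- For each literal $p$ with $r$ occurrences in conflicts and gates, create a path of agents $p^0,p^1,\dots,p^r$. For $t\ge1$, the agent $p^t$ represents the $t$-th occurrence.
- For each variable $x$, join $x^0$ and $\bar x^{\,0}$.
- For each conflict, join the representatives of its two occurrences.
- For each gate, create a *gate agent* and join it to the representatives of its four occurrences.

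The skeleton has at least eight vertices and maximum degree at most four. Each skeleton edge costs 3 to an endpoint that is a path agent, and 2 to an endpoint that is a gate agent.

Each agent has one *key edge*. For $p^0$, it is the edge to $\bar p^{\,0}$. For $p^t$ with $t\ge1$, it is the edge to $p^{t-1}$. For a gate agent, it is the edge to the representative of the head. The other endpoint of the key edge is the agent's *key neighbour*.

To obtain $G^*$, add a gift $g_{vw}$ for each ordered pair of distinct agents. It costs 0 to its recipient $w$. If $w$ is the key neighbour of $v$, it costs $v$ exactly 3 when $v$ is a path agent and 4 when $v$ is a gate agent. Otherwise it costs $v$ exactly 6. Thus $G^*$ is loopless and has multiplicity three.

**Lemma 7.** *The following statements hold.*

1. *If $\Gamma$ has a strong assignment, then $G^*$ has an envy-free orientation.*
2. *If $G^*$ has an $\alpha$-EFX₀ orientation with $\alpha<2$, then $\Gamma$ has a weak assignment.*

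*Proof.* (1): Give each gift to its recipient, and give each agent of a true literal its key edge. On the path of a false literal $p$, give the edge $p^{t-1}p^t$ to $p^{t-1}$. Give the edge of a conflict to the representative of a false literal. Give an edge at a gate agent to the gate agent if the corresponding literal is true, and to the path agent otherwise.

An agent that does not hold its key edge has cost at most 6. Every other bundle costs it at least 6, since its key neighbour holds both the key edge and the gift. A path agent holding its key edge has cost 3, and every other bundle costs it at least 3. A gate agent holding its key edge has a true head, and hence at most one true tail. Its cost is at most 4, and every other bundle costs it at least 4.

(2): We first show that every agent holds an edge of cost zero. Suppose that $v$ holds $g_{vw}$, where $w$ is not adjacent to $v$ in the skeleton. Then $c_v(\pi_w)=0$, so $\alpha$-EFX₀ forces $\pi_v=\{g_{vw}\}$.

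Choose two agents $z$ and $z'$, other than $v$, that are not adjacent to $v$ in the skeleton. They must hold $g_{zv}$ and $g_{z'v}$ respectively. By the same reasoning, they hold nothing else. Then nobody holds $g_{zz'}$, a contradiction. So gifts between nonadjacent agents go to their recipients, and every agent holds such a gift. Disregarding it gives
$$c_v(\pi_v)\le\alpha\,c_v(\pi_w)\qquad\text{for all }v\ne w.$$

A path agent holding its key edge assigns cost at most 3 to its key neighbour's bundle. Since $3\alpha<6$, it holds no other skeleton edge. Make $p$ true if $p^0$ holds its key edge. By induction along the path, every agent of a true literal holds its key edge and no other skeleton edge.

The edge of a conflict must have a holder, so no conflict has two true literals. If all four literals of a gate were true, the gate agent would hold all four of its skeleton edges, at cost 8. Its key neighbour's bundle would cost it at most 4, contradicting $\alpha<2$. ∎

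**Theorem 8.** *For every $\alpha\in[1,2)$, it is NP-hard to distinguish multigraphs that have an envy-free orientation, and hence an EFX₀ orientation, from those that have no $\alpha$-EFX₀ orientation. This holds for loopless multigraphs of multiplicity three with additive costs in $\{0,2,3,4,6\}$.*

*Proof.* Apply Proposition 1(2) with $\delta=1/8$, then Lemma 3 with $d=2$, and then Lemma 7. The alphabet has constant size, so the reduction takes polynomial time. ∎

## 5 On Approximation Algorithms

We now bound how far Theorems 6 and 8 can be strengthened. Self-loops and arbitrary multiplicities are allowed in this section.

Let $r_i(X)$ be the cost of $X$ to $i$ after deleting a costliest edge, with $r_i(\emptyset)=0$. This function is monotone under inclusion. For an orientation $\pi$ and agents $i$ and $j$, possibly equal, write
$$A_{ij}=\pi_i\cap E_{ij},\qquad a_{ij}=c_i(A_{ij}),\qquad C_{ij}=c_i(E_{ij}).$$
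We call the $n$ sets $A_{ij}$ the *parts* of $\pi_i$. For $i\ne j$, the pair $(A_{ij},A_{ji})$ is a *split* of $E_{ij}$, and (1) reads $c_i(\pi_j)=C_{ij}-a_{ij}$.

### 5.1 Encoding Splits in 2SAT

**Lemma 9.** *Fix a rational $\sigma\in(1,2]$. For any $i\neq j$, we can compute in polynomial time a family $\mathcal F_{ij}$ of splits with the following property. For each split $(A_{ij},A_{ji})$, some $(A'_{ij},A'_{ji})\in\mathcal F_{ij}$ satisfies*
$$|A'_{ij}|=|A_{ij}|,\quad c_i(A'_{ij})\le\sigma c_i(A_{ij}),\quad r_i(A'_{ij})\le\sigma r_i(A_{ij}),\quad c_i(A_{ji})\le\sigma c_i(A'_{ji}),$$
*together with the same four conditions with $i$ and $j$ exchanged. This remains true if some edges are preassigned to endpoints and all splits must respect the preassignment.*

*Proof.* Scale the costs to integers. Let $m=|E_{ij}|$, which we may assume is positive. Put $\theta=1+(\sigma-1)/(2m)$, so that $\theta^m\le\sigma$.

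Assign the edges one at a time. The *exact data* of a partial split are the sizes of its two sides and the largest cost on each side to that side's holder, taken as 0 for an empty side. Its four *sums* are $r_i(A_{ij})$, $r_j(A_{ji})$, $c_i(A_{ji})$ and $c_j(A_{ij})$. Assigning an edge adds a nonnegative amount to each sum. These amounts and the new exact data depend only on the edge, the chosen side and the old exact data.

At each step, extend every stored partial split in all permitted ways. Group the results by their exact data and by which of the sets $\{0\},[1,\theta),[\theta,\theta^2),\dots$ contains each sum. Keep one member of each group. There are polynomially many groups.

By induction, after $t$ steps every permitted partial split has a stored counterpart with the same exact data, whose sums agree with its own up to a factor $\theta^t$ in both directions. Take $t=m$. Since $c_i(A_{ij})$ is $r_i(A_{ij})$ plus the largest cost, all the conditions follow. ∎

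Each algorithm below declares some splits *admissible*, and then encodes the choice of a split as follows.

The *rank* of a part $A_{ij}$ is $-1$ if it is empty and $a_{ij}$ otherwise. Each admissible split in $\mathcal F_{ij}$ thus has a pair of ranks. Keep one split for each pair that is minimal in the coordinatewise order. The kept splits can be listed so that the rank for $i$ increases and the rank for $j$ decreases. Call this list the *chain* of $E_{ij}$.

For each position $t\ge2$ in the chain, introduce a variable $y_t$ meaning that the chosen position is at least $t$. Add the clauses $y_{t+1}\to y_t$. Assignments satisfying these clauses, over all chains, correspond to orientations that use only chain splits. The loop parts $A_{ii}=E_{ii}$ are fixed. The encoding has three properties.

- **(P1)** Every statement that the rank or cost of a part is at least, or more than, a given number is a literal or a constant.
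- **(P2)** Each $a_{ij}$ is a nonnegative constant plus a nonnegative linear combination of literals. The combination uses the $y_t$ for one endpoint and the $\bar y_t$ for the other.
- **(P3)** Each admissible split in $\mathcal F_{ij}$ can be replaced by a chain split without increasing either rank.

### 5.2 The Algorithm for EF1

**Theorem 10.** *There is a polynomial-time algorithm that, given a multigraph with additive costs that has an EF1 orientation, outputs a $3n$-EF1 orientation.*

*Proof.* Let $\sigma=11/10$ and $\rho=\sigma^2$. Take an EF1 orientation $\pi^*$ and replace each split by its counterpart from Lemma 9, obtaining $\pi'$.

Consider the part of $\pi^*_i$ that contains its costliest edge. Deleting a costliest edge from the corresponding part of $\pi'_i$ shows that $r_i(\pi'_i)\le\sigma r_i(\pi^*_i)$. Hence
$$r_i(\pi'_i)\le\rho\,c_i(\pi'_j)\qquad\text{for all }i\ne j.\tag{3}$$

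Call a part $A$ of agent $i$ admissible if $r_i(A)\le\rho\,c_i(E_{iq}\setminus A)$ for all $q\neq i$. Call a split admissible if both its parts are. By (3), all parts of $\pi'$ are admissible, including the loop parts. Build the chains.

Put $\tau_i=\min_{q\ne i}C_{iq}$. Consider an agent $i$, an ordered pair of distinct indices $j,j'$, and values $v,v'$ that $a_{ij},a_{ij'}$ can take in the encoding. Using (P1), add a clause forbidding "$a_{ij}\ge v$ and $a_{ij'}\ge v'$" whenever
$$\min\{v,v'\}>\rho\tau_i,\qquad\text{or}\qquad j\ne i\ \text{ and }\ \min\{v,v'\}>\rho(C_{ij}-v).$$

Deleting one edge leaves at least one of any two parts intact. So by (3), $\pi'$ contains no forbidden combination. Lowering ranks cannot create one. By (P3), the resulting 2SAT formula is satisfiable. The algorithm outputs the orientation $\pi$ given by any satisfying assignment.

Fix $i\ne j$ and put $T=\rho\,c_i(\pi_j)=\rho(C_{ij}-a_{ij})$. There are two cases.

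- If $a_{ij}>T$, the clauses give $a_{ij'}\le T$ for all $j'\ne j$. Admissibility gives $r_i(A_{ij})\le T$. Hence $r_i(\pi_i)\le nT$.
- If $a_{ij}\le T$, then $\rho\tau_i\le\rho C_{ij}\le(1+\rho)T$. By the clauses, all parts other than a costliest one cost at most $\rho\tau_i$. By admissibility, that costliest part also costs at most $\rho\tau_i$ after one deletion. Hence $r_i(\pi_i)\le n(1+\rho)T$.

Since $\rho(1+\rho)<3$, the orientation is $3n$-EF1. ∎

The derivation of (3) works for every $\sigma\in(1,2]$. When $n$ is fixed, we can try all combinations of splits from the families $\mathcal F_{ij}$. This finds a $(1+\varepsilon)$-EF1 orientation in polynomial time whenever an EF1 orientation exists, as mentioned in the introduction.

### 5.3 The Algorithm for EFX₀

Call a bundle *light* if it has at most one edge or costs its holder nothing. This is the condition that characterizes EFX₀ on the objective graph instances of [11]. Call all other bundles *heavy*.

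Let $L$ be a set of agents, and suppose that some edges are preassigned. An orientation $\pi$ is *$(L,\beta)$-fair* if

- it respects the preassignment;
- $\pi_i$ is light for every $i\in L$; and
- $c_i(\pi_i)\le\beta\,c_i(\pi_j)$ for all $i\notin L$ and $j\ne i$.

**Lemma 11.** *Fix a rational $\sigma\in(1,2]$ and let $\rho=\sigma^3$. If an $(L,\sigma)$-fair orientation exists, then an $(L,\rho(2+\rho))$-fair orientation can be found in polynomial time.*

*Proof.* Replace each split of an $(L,\sigma)$-fair orientation by its counterpart from Lemma 9. This preserves the sizes of bundles, and bundles of cost zero keep cost zero. The result $\pi'$ is therefore $(L,\rho)$-fair.

For $i\ne j$, call $A_{ij}$ admissible if either $i\in L$ and $A_{ij}$ is light, or $i\notin L$ and $a_{ij}\le\rho(C_{ij}-a_{ij})$. Call a split admissible if both its parts are. All splits of $\pi'$ are admissible, and the loop part of each agent in $L$ is light.

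Build the chains, and add the following constraints.

- For each $i\in L$ and all distinct $j,j'$, add the clause "$a_{ij}=0$ or $A_{ij'}=\emptyset$".
- For each $i\notin L$ and each $j\ne i$, add the inequality
$$\sum_{q}a_{iq}+\rho\,a_{ij}\le\rho\,C_{ij}.\tag{4}$$

By (P1) and (P2), these are 2SAT clauses and packing inequalities. The orientation $\pi'$ meets all these conditions, and lowering ranks preserves them. By (P3), Proposition 2 applies. Let $\pi$ be the orientation that it returns.

For $i\in L$, either all parts have cost zero, or there is just one nonempty part and it is light. So $\pi_i$ is light. For $i\notin L$, inequality (4) with its right side doubled gives
$$c_i(\pi_i)\le2\rho C_{ij}-\rho a_{ij}=2\rho\,c_i(\pi_j)+\rho a_{ij}\le\rho(2+\rho)\,c_i(\pi_j).$$
The last step uses admissibility. ∎

It remains to deal with the disregarded edge. If many bundles are heavy, that edge is negligible. If few are heavy, we can guess it.

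**Theorem 12.** *For every fixed $\varepsilon>0$, there is a polynomial-time algorithm that, given a multigraph with additive costs that has an EFX₀ orientation, outputs a $(3+\varepsilon)$-EFX₀ orientation.*

*Proof.* Choose a rational $\sigma\in(1,2]$ with $\sigma^3(2+\sigma^3)\le3+\varepsilon$, and put $t=\lceil1/(\sigma-1)\rceil+2$. The algorithm makes the following calls to Lemma 11.

1. It makes one call with $L=\emptyset$ and no preassigned edges.
2. It makes one call for each set $H$ of fewer than $t$ agents and each choice of an incident edge $e_i$ for every $i\in H$. In this call, $L=V(G)\setminus H$. For each $i\in H$, it preassigns $e_i$ to $i$, and it preassigns each edge $e$ at $i$ with $c_i(e)<c_i(e_i)$ to the other endpoint. It then resets the cost of $e_i$ to $i$ to zero. Choices with an impossible preassignment are skipped.

The algorithm tests each orientation obtained, using the original costs, and outputs one that is $(3+\varepsilon)$-EFX₀. Since $t$ is constant, this takes polynomial time. We show that some call succeeds.

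Let $\pi^*$ be EFX₀, and let $H$ be the set of agents whose bundles are heavy. Each $i\in H$ retains positive cost after deleting a cheapest edge. So $c_i(\pi^*_j)>0$ for all $j\ne i$, and every other agent $j$ holds an edge of $E_{ij}$.

Suppose that $|H|\ge t$. Then every agent holds at least $t-1$ edges, and its cheapest edge accounts for at most a fraction $1/(t-1)$ of its cost. Therefore
$$c_i(\pi^*_i)\le\frac{t-1}{t-2}\,c_i(\pi^*_j)\le\sigma\,c_i(\pi^*_j)\qquad\text{for all }i\ne j.$$
So $\pi^*$ is $(\emptyset,\sigma)$-fair, and the first call succeeds.

Suppose that $|H|<t$. Consider the call for this $H$ in which each $e_i$ is a cheapest edge of $\pi^*_i$. Under the modified costs, $\pi^*$ is $(L,1)$-fair. The call therefore returns an orientation $\pi$ that is $(L,3+\varepsilon)$-fair under those costs.

Agents in $L$ have light bundles, so they satisfy EFX₀. For $i\in H$, the preassignment makes $e_i$ a cheapest edge of $\pi_i$ under the original costs. Since $e_i\notin\pi_j$, resetting its cost did not affect $c_i(\pi_j)$. Thus, under the original costs,
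$$c_i(\pi_i\setminus\{e\})\le c_i(\pi_i\setminus\{e_i\})\le(3+\varepsilon)\,c_i(\pi_j)$$
for all $e\in\pi_i$ and all $j\ne i$. ∎

## 6 Conclusion

Unless P = NP, the EF1 algorithm for graphs of chores does not extend to multiplicity two with any constant loss, even for additive costs. At multiplicity three, disregarding $n^{1-\varepsilon}$ chores does not help. The 2SAT approach to EFX₀, in contrast, extends to all additive multigraphs with a constant loss.

We have not determined the best factors. For EF1, our lower bounds are sublogarithmic and our upper bound is $3n$. For EFX₀, the threshold lies between 2 and 3. Our hard instances also use edges whose two endpoints have different costs, so they do not settle the symmetric case.
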